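# Order-Optimal Predictive Rate Allocation over Heterogeneous Wireless Interfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile device with a metered cellular link and a free but intermittent secondary link must divide both among applications with different delay tolerances. ElAzzouni, Ekici and Shroff modeled this task as Discounted Rate Utility Maximization (DRUM). They showed that, with exact predictions $w$ slots ahead, Averaging Fixed Horizon Control (AFHC) loses at most a fraction $\frac{G\beta}{D(1-\beta)(w+1)}$ of the offline reward. Here $\beta<1$ bounds the discount factors, while $G/D$ depends on the utility, the price and the peak capacity, and can be arbitrarily large. We keep exact predictions, assume a known horizon, and add a terminal reward to the planning problem. For all continuous, concave, nondecreasing utilities that vanish at zero, the modified AFHC loses at most a fraction $\frac{3}{(1-\beta)(w+1)}$, whatever the price, the capacities and the number of flows. Over this class, its worst-case loss is optimal up to an absolute constant factor for every $\beta$ and $w$. Under a curvature condition on the utilities, the same modification of Receding Horizon Control (RHC) has a loss that is exponentially small in $w$. For $\alpha$-fair utilities with $0<\alpha<1$, this loss is at most $\rho^{w+1}/(1-\rho)^2$ with $\rho=\beta^{1-\alpha}$, and the exponent is optimal within a factor of two.**

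## I. Introduction

Secondary radio interfaces such as WiFi give a mobile user cheap capacity, but that capacity comes and goes. Some applications can wait for it, while others must pay for cellular service in the meantime. Since connectivity can be forecast for a short period, one is led to ask: **How much of the offline reward can a scheduler secure when it sees only $w$ slots ahead?**

ElAzzouni, Ekici and Shroff [1] studied this question in the DRUM framework of Eryilmaz and Koprulu [2]. They considered a cellular link with capacity $y_c$ and price $p_c$, and flows with a common utility $U$ and discount factors at most $\beta$. They assumed that (A1) $U(0)=0$ and $U(r)>p_cr$ for $r>0$, (A2) the slope of $U$ is at most $G$, and (A3) the secondary capacity is at most $c_{\max}$. Their main theorem states that AFHC has competitive ratio at least

$$1-\frac{G\beta}{D(1-\beta)(w+1)},\qquad D=\min\Big\{\frac{U(y_c)-p_cy_c}{y_c},\ \frac{U(y_c+c_{\max})-p_cy_c}{y_c+c_{\max}}\Big\}.\tag{1}$$

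We know of no later improvement of this bound. It becomes vacuous when the cellular profit margin is thin, or when a saturating utility meets a fast secondary link. It excludes $\alpha$-fair utilities, whose slope is unbounded. Also, RHC performed better than AFHC in the simulations of [1], but was not analyzed.

Two lines of work bear on these issues. The first is **online optimization with predictions**. AFHC and its $O(1/w)$ analysis originate in [3]. Shi, Lin and Jiao [4] combined look-ahead with regularization to control the dependence on cost coefficients in problems with switching costs. Losses that decay exponentially in $w$ are known for smooth, strongly convex costs, either with quadratic switching costs [5] or with unconstrained linear dynamics [6]. Regret bounds for constrained systems are given in [7], under smoothness and assumptions on the constraints that are active near the optimal trajectory. The second line is **online allocation with diminishing returns**. Devanur and Jain [8] and Patton [9] obtain the ratio $1-1/e$ for broad classes of monotone concave objectives. The setting of [9] covers our problem when $p_c=0$ and slopes are finite, but its guarantee does not improve with $w$.

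Three features of DRUM keep these results from settling the question. The objective is a difference of utility and cost, which may be far smaller than either term. Nonnegativity and capacity constraints bind in arbitrary patterns. Finally, standard utilities have unbounded slope or curvature. Our contributions, all for exact predictions and a known horizon, are as follows.

1) We add to each planning problem the utility that the allocated rates would earn after the window if nothing more were sent. The resulting version of AFHC has ratio at least $1-\frac{3}{(1-\beta)(w+1)}$ for arbitrary continuous, concave, nondecreasing per-flow utilities that vanish at zero (Theorem 1). The original AFHC has worst-case ratio zero on this class.

2) Under a curvature condition, the resulting version of RHC has an exponentially small loss (Theorem 2). The condition holds for all three utilities simulated in [1], provided that capacities are bounded in the case of $\log(1+r)$.

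3) We show that the best worst-case loss over the class of Theorem 1 is $\Theta\big(1/(1+(1-\beta)(w+1))\big)$, with absolute constants. For $\alpha$-fair utilities with $0<\alpha<1$, no algorithm can more than double the exponent of Theorem 2 (Theorem 3).

Apart from [1], the closest works are [4] for Theorem 1 and [6], [7] for Theorem 2. We take the averaging over shifted windows from [3]. Terminal rewards are standard in predictive control [10], and ours amounts to the classical greedy rule for diminishing returns [11], applied one window at a time. The main novelty lies in the analysis.

## II. System Model

*A. Channel Model:* There are $N$ flows and $T$ slots. In slot $t$, the secondary interface offers capacity $c[t]\ge0$ for free, and the cellular interface offers capacity $y_c\ge0$ at price $p_c\ge0$ per unit. Let $a_i[t]\ge0$ be the total rate of flow $i$, and write $|a[t]|=\sum_ia_i[t]$. Free capacity is used first, so the cost in slot $t$ is $C_t(|a[t]|)$, where

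$$C_t(z)=p_c\,(z-c[t])_+,\qquad 0\le z\le c[t]+y_c.$$

In slot $t$, the scheduler knows the capacities up to slot $t+w$ and all other parameters, including $T$.

Theorems 1 and 2 use only that $C_t$ is continuous and convex on its interval, with $C_t(0)=0$. They therefore extend to any number of interfaces with time-varying prices and capacities that are revealed $w$ slots ahead.

*B. Flow Utility:* Fix $\beta\in(0,1)$. Flow $i$ has a discount factor $\beta_i\in[0,\beta]$. As in the analysis of [1], its discounted rate follows

$$R_i[t]=\beta_iR_i[t-1]+(1-\beta_i)a_i[t],\qquad R_i[0]=0.\tag{2}$$

Throughout, its utility $U_i$ is continuous, concave and nondecreasing on $[0,\infty)$, with $U_i(0)=0$. Flow weights are absorbed into $U_i$.

## III. Problem Formulation

Write $C(a)=\sum_tC_t(|a[t]|)$. The offline problem is

$$\textbf{P1:}\quad\max_a\ F(a)=\sum_{t=1}^T\sum_{i=1}^NU_i(R_i[t])-C(a)$$

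subject to (2), $a\ge0$ and $|a[t]|\le c[t]+y_c$ for all $t$. The function $F$ is concave and $F(0)=0$. We denote an optimal allocation by $a^*$, its discounted rates by $R^*$, and its reward by OPT.

## IV. Online Predictive Rate Allocation

Both algorithms use the following problem on a window $[s,n]$.

**P2:** Given $a[1],\dots,a[s-1]$, maximize $F(a)$ over feasible $a[s],\dots,a[n]$, with $a[t]=0$ for $t>n$.

This is the window problem of [1] with the added terminal reward $\sum_i\sum_{j=1}^{T-n}U_i(\beta_i^jR_i[n])$, which we call the *tail*. It is still a convex program, and it depends on the past only through $R[s-1]$.

*A. Tail-RHC:* In slot $t$, solve P2 on $[t,\min\{t+w,T\}]$ and transmit $a[t]$. We call the entire resulting sequence $a$ the *plan* of slot $t$.

*B. Tail-AFHC:* Let $M=w+1$. For an offset $k\in\{0,\dots,w\}$, the *position* of slot $t$ is $v(t)=(t-k)\bmod M$. Cut the horizon into blocks that begin at slot 1 and at the slots of position 0. Solving P2 on these blocks in order gives an allocation $a^{(k)}$. Tail-AFHC transmits $\frac1M\sum_ka^{(k)}[t]$ in slot $t$.

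The tail is essential. Take one flow with $U(r)=r$ and discount factor $\beta$, and let $c\equiv0$, $y_c=1$ and $1-\beta^{w+2}<p_c<1$. Then A1–A3 hold. A unit of traffic earns at most $1-\beta^{w+1}$ within a window, so the AFHC and RHC of [1] never transmit, although $\mathrm{OPT}>0$ for large $T$.

The same instance shows why $T$ must be known. Suppose the end of the horizon were revealed only on entering the window. If a scheduler first transmits in slot $t$, the horizon could end by slot $t+w+1$, leaving it with a negative reward.

## V. Competitive Ratio of Tail-AFHC

**Definition 1.** *An algorithm has competitive ratio at least $\gamma$ if its (expected) reward is at least $\gamma\cdot\mathrm{OPT}$ for every capacity sequence. Its loss is one minus its competitive ratio.*

**Theorem 1.** *In the model of Section II, Tail-AFHC has nonnegative reward and*

$$\text{Competitive Ratio}\ \ge\ 1-\frac{3}{(1-\beta)(w+1)}.$$

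The bound depends only on $L=(1-\beta)M$, the length of the window in units of the longest memory $1/(1-\beta)$. It improves on (1) by the unbounded factor $G\beta/(3D)$ in the loss. When that factor is below one, Remark 1 shows that Tail-AFHC retains (1) as $T\to\infty$.

The proof uses two lemmas. We compare each block with a copy of $a^*$ that is scaled down at the start of the block, which leaves room for the rates inherited from earlier blocks. Lemma 1 constructs the scaling. Lemma 2 bounds the harm done by the inherited rates, one saturation level at a time.

**Lemma 1.** *Let $L>2$. There are numbers $0\le\theta_0\le\dots\le\theta_M\le1$ such that, with $h_v=1-\theta_v$:*

*(i) $\frac1M\sum_{v<M}\theta_v=1-2/L$;*

*(ii) $h_0=1$ and $h_{v+1}\ge\beta h_v$;*

*(iii) $(1-\beta)\sum_{v<n}(h_v-\beta^v)$ is at least $\theta_n$ for $0\le n\le M$, and at least $1$ for $n=M$.*

*Proof.* Let $g_0=1$ and $g_{v+1}=\beta g_v+(1-\beta)\beta^v$. Then $g_v\ge\beta^v$ and $g_v-g_{v+1}=(1-\beta)(g_v-\beta^v)\ge0$. Hence

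$$(1-\beta)\sum_{v<n}(g_v-\beta^v)=1-g_n.\tag{3}$$

In particular $(1-\beta)\sum_{v<M}g_v\le2$. So there is $\zeta\in(0,1]$ for which $\theta_v=\zeta(1-g_v)$ satisfies (i). Now $h_v=1-\zeta+\zeta g_v$, which gives (ii). Since $h_v\ge g_v$, (3) gives the first part of (iii). By (i), $(1-\beta)\sum_{v<M}h_v=2$, which gives the second part. □

Fix an offset $k$, let $a=a^{(k)}$, and define the feasible allocation $\tilde a[t]=\theta_{v(t)}a^*[t]$. Consider one flow and drop its index. Let $R$ and $\tilde R$ be its discounted rates under $a$ and $\tilde a$. Let $R^b$ and $\tilde R^b$ be the rates produced by the first $b$ blocks alone, with $R^0=\tilde R^0=0$. Put

$$\Delta^b=(\tilde R^b-\tilde R^{b-1})-(R^b-R^{b-1}),\qquad \Gamma=\sum_{u=1}^T\Big(U(R[u])+\sum_bU'(R^b[u];\Delta^b[u])\Big),$$

where $U'(r;d)$ is the one-sided derivative at $r$ in direction $d$. Finally, let $\eta[u]=\tilde R[u]/R^*[u]$ and $\sigma(r)=U(r)-rU'_-(r)$, where $U'_-$ is the left derivative. We set $\eta[u]=0$ if $R^*[u]=0$, and $\sigma(0)=0$.

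**Lemma 2.** *For every flow and offset,*

$$\Gamma\ \ge\ \sum_u\eta[u]\,U(R^*[u])-\frac1{1-\beta}\sum_{u:\,v(u)=0}\sigma(R^*[u]).\tag{4}$$

*Proof.* Hold all rates fixed. Both sides of (4) are then linear in $U$. Every admissible utility has the form

$$U(r)=U'(\infty)\,r+\int_{(0,\infty)}\min\{r,z\}\,d\mu(z)$$

for a nonnegative measure $\mu$, and one-sided derivatives pass under the integral by monotone convergence. For $U(r)=r$, both sides of (4) equal $\sum_u\tilde R[u]$. After rescaling the rates, it remains to treat $U(r)=\min\{r,1\}$, for which $\sigma(r)=\mathbf 1\{r>1\}$.

*Step 1: a single slot.* Let slot $u$ lie in block $m$ at position $v$. Call $b\in\{1,\dots,m\}$ *open at $u$* if $R^b[u]<1$, or if $R^b[u]=1$ and $\Delta^b[u]<0$. Then $U'(R^b[u];\Delta^b[u])$ equals $\Delta^b[u]$ for open $b$, and is zero for all other $b$.

If $b$ is open, then $R^{b-1}[u]<1$, because $\Delta^b[u]<0$ forces $R^{b-1}[u]<R^b[u]$. So the open indices are $1,\dots,b(u)$ for some $b(u)\ge0$. The $u$-th summand of $\Gamma$ therefore equals $\tilde R[u]$ if $b(u)=m$, and $1+\tilde R^{b(u)}[u]-R^{b(u)}[u]$ otherwise.

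Let $\tau_u=\eta[u]U(R^*[u])=\tilde R[u]/\max\{1,R^*[u]\}$. Since $\theta$ is nondecreasing, we have $\tilde R[u]\le\theta_MR^*[u]$ and $\tilde R[u]-\tilde R^{m-1}[u]\le\theta_vR^*[u]$. Thus

$$\tau_u\le\tilde R[u],\qquad\tau_u\le\theta_M,\qquad\tau_u\le\theta_v+\tilde R^{m-1}[u].\tag{5}$$

Call a block $m\ge2$ *low* if $R^*\le1$ in its first slot. In a low block $\tilde R^{m-1}[u]\le\theta_M\beta^v$, so $1-\tau_u\ge(h_v-\beta^v)+h_M\beta^v$. In every block $1-\tau_u\ge h_M\ge h_M\beta^v$.

Let $e_u$ be the $u$-th summand of $\Gamma$ minus $\tau_u$. These bounds and (5) give three cases.

- (a) If $b(u)=m$, then $e_u\ge0$.
- (b) If $b(u)=m-1$, then $e_u\ge-(R^{b(u)}[u]-h_v)_+$.
- (c) If $b(u)<m-1$, then $e_u\ge(h_v-\beta^v)\,\mathbf 1\{m\text{ is low}\}-(R^{b(u)}[u]-h_M\beta^v)_+$.

We call the subtracted terms *debits* of the index $b(u)$. They vanish when $b(u)=0$. We call the first term in (c) a *credit* of block $m$. It is nonnegative by Lemma 1(ii).

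*Step 2: the debits of an index $b\ge1$.* Suppose $b$ has a debit. Let $s$ be the first slot of block $b+1$, and let $n\ge0$ be minimal such that $b$ is open at $s+n$. Debits of $b$ occur only in slots $u=s+j$ with $j\ge n$, and in these slots $R^b[u]\le\beta^{j-n}$. They therefore total at most $1/(1-\beta)$.

If $n\le M$, Lemma 1(ii) improves this bound. In case (b) we have $j=v$, so $h_v\ge h_n\beta^{j-n}$. In case (c) we have $j\ge M+v$, so $h_M\beta^v\ge h_n\beta^{M-n+v}\ge h_n\beta^{j-n}$. Each debit is thus at most $\theta_n\beta^{j-n}$, and the total is at most $\theta_n/(1-\beta)$.

*Step 3: paying the debits.* The index $b$ is not open in the first $\min\{n,M\}$ slots of block $b+1$, so these slots fall under case (c). If the block is low, Lemma 1(iii) shows that its credits total at least $\theta_n/(1-\beta)$ when $n\le M$, and at least $1/(1-\beta)$ when $n>M$. In both cases they cover the debits of $b$.

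If the block is not low, then $v(s)=0$ and $\sigma(R^*[s])=1$, so the term $u=s$ in the last sum of (4) covers them. Summing over $b$ proves (4). □

*Proof of Theorem 1.* Every block may be left idle, so $F(a^{(k)})\ge0$. By concavity, the reward of Tail-AFHC is at least $\frac1M\sum_kF(a^{(k)})\ge0$. We may therefore assume $L>3$.

Fix $k$. Moving the allocation of block $b$ toward that of $\tilde a$ cannot improve the objective of P2. Since $C_t$ is convex,

$$\sum_i\sum_uU_i'(R_i^b[u];\Delta_i^b[u])\le\sum_{t\in\text{block }b}\big(C_t(|\tilde a[t]|)-C_t(|a[t]|)\big).$$

No derivative here is $-\infty$, so all are finite, even if some $U_i$ has infinite slope at zero. Summing over $b$ gives $F(a^{(k)})\ge\sum_i\Gamma_i-C(\tilde a)$.

We now apply Lemma 2 and average over $k$. Each slot takes each position exactly once. Hence $\tilde a$ averages to $(1-2/L)a^*$, and $\eta_i[u]$ averages to $1-2/L$ whenever $R_i^*[u]>0$. Since $C_t(\theta z)\le\theta C_t(z)$ for $\theta\in[0,1]$, the cost $C(\tilde a)$ averages to at most $(1-2/L)C(a^*)$. Therefore

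$$\frac1M\sum_kF(a^{(k)})\ge\Big(1-\frac2L\Big)\mathrm{OPT}-\frac1L\sum_{i,u}\sigma_i(R_i^*[u]).\tag{6}$$

Finally, $F((1-\varepsilon)a^*)\le F(a^*)$ and $C((1-\varepsilon)a^*)\le(1-\varepsilon)C(a^*)$. Letting $\varepsilon\downarrow0$ gives $\sum R_i^*[u]\,U'_{i,-}(R_i^*[u])\ge C(a^*)$, where the sum runs over the positive rates. This says that $\sum_{i,u}\sigma_i(R_i^*[u])\le\mathrm{OPT}$, and (6) yields the theorem. □

**Remark 1.** Under A1–A3, with a common utility and $y_c>0$, Tail-AFHC also satisfies (1) up to $O(1/T)$. To see this, compare each block with $a^*$ itself. Since $U$ is nondecreasing and subadditive, a block starting at $s$ loses at most the utility of the rates it inherits. That utility is at most $G\sum_{t<s}\beta^{s-t}(c[t]+y_c)$. The average shortfall is thus at most $G\beta S/L$, where $S=\sum_t(c[t]+y_c)\ge Ty_c$. By concavity, $U(r)-p_cy_c\ge Dr$ on $[y_c,y_c+c_{\max}]$. Giving all capacity to one flow then shows that $\mathrm{OPT}\ge DS-O(1)$, with a constant independent of $T$.

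## VI. Competitive Ratio of Tail-RHC

**Theorem 2.** *In the model of Section II, let $r_{\max}>0$ satisfy $c[t]+y_c\le r_{\max}$ for all $t$, and let $0\le q<2$. Suppose that, on $(0,r_{\max}]$, each $U_i$ is twice continuously differentiable, $\kappa_i=-U_i''$ is positive and nonincreasing, and $r^q\kappa_i(r)$ is nondecreasing. Then, with $\rho=\beta^{2-q}$, Tail-RHC has*

$$\text{Competitive Ratio}\ \ge\ \Big(1+\frac{\rho^{\,w+1}}{(1-\rho)^2}\Big)^{-1}.$$

For $0<\alpha<1$, the utilities $\frac{r^{1-\alpha}}{1-\alpha}$ and $\frac{(1+r)^{1-\alpha}-1}{1-\alpha}$ satisfy the condition with $q=1+\alpha$ for every $r_{\max}$. For them $\rho=\beta^{1-\alpha}$, whatever the capacities and positive flow weights. The utility $\log(1+r)$ satisfies it with $q=2r_{\max}/(1+r_{\max})$. In these cases a loss of $\varepsilon$ requires a window of order $\log(1/\varepsilon)$, while (1), when it applies, requires order $1/\varepsilon$.

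The proof compares consecutive plans. Newly revealed capacity can only lower the marginal value of traffic (Lemma 3), and this effect shrinks geometrically as it travels back through the window (Lemma 4).

We may assume that each $U_i$ is twice continuously differentiable on the closed interval $[0,r_{\max}]$. Otherwise, replace it by $U_i(\varepsilon r_{\max}+(1-\varepsilon)r)-U_i(\varepsilon r_{\max})$. This function satisfies the hypotheses with the same $q$ and converges uniformly to $U_i$ as $\varepsilon\downarrow0$. Since $F$ is strictly concave, plans are unique, and they converge by induction on $t$. The bound therefore passes to the limit.

For $j\ge1$ and $r,r'\in[0,r_{\max}]$, the hypotheses imply

$$\beta_i^{2j}\kappa_i(r')\le\rho^j\kappa_i(r)\qquad\text{whenever }r'\ge\beta_i^jr.\tag{7}$$

Define the Bregman divergence and the marginal value of traffic by

$$B_i(r,s)=U_i(s)+U_i'(s)(r-s)-U_i(r)=\int_r^s(z-r)\kappa_i(z)\,dz\ge0,$$

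$$\lambda_i[u]=(1-\beta_i)\sum_{j=0}^{T-u}\beta_i^jU_i'(R_i[u+j]).$$

In every slot $u$ of its window, a plan satisfies the first-order condition

$$a[u]\text{ maximizes }\lambda[u]\cdot z-C_u(|z|)\text{ over feasible }z.\tag{8}$$

Fix $t$ with $n=t+w<T$. Let $a,R,\lambda$ refer to the plan of slot $t$, and $\hat a,\hat R,\hat\lambda$ to the plan of slot $t+1$. The plans agree through slot $t$, and both satisfy (8) for $t<u\le n$. Define

$$\delta_i=R_i-\hat R_i,\qquad K_i[u]=\int_0^1\kappa_i(\hat R_i[u]+x\delta_i[u])\,dx,\qquad d_i=\frac{\lambda_i-\hat\lambda_i}{1-\beta_i},\qquad Y_i[u]=\beta_id_i[u+1],$$

with $d_i[T+1]=0$. Then $\delta_i[t]=0$, and

$$d_i[u]=Y_i[u]-K_i[u]\delta_i[u],\qquad(1-\beta_i)(a_i[u]-\hat a_i[u])=\delta_i[u]-\beta_i\delta_i[u-1].\tag{9}$$

The next lemma is a gross-substitutes property in the spirit of [12]. Its proof uses the positive-part argument familiar from variational inequalities [13].

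**Lemma 3.** *$Y_i[t]\ge0$ for every flow $i$.*

*Proof.* We first show that, for $u>t$,

$$\sum_i(\hat\lambda_i[u]-\lambda_i[u])_+\,(a_i[u]-\hat a_i[u])\le0.\tag{10}$$

For $u>n$ this holds because $a[u]=0$. For $u\le n$, let $\pi=\max_i\lambda_i[u]$ and $\hat\pi=\max_i\hat\lambda_i[u]$. By (8), each plan serves only flows that attain its maximum. The left side of (10) is thus at most $(\hat\pi-\pi)_+(|a[u]|-|\hat a[u]|)$. The two totals maximize $\pi z-C_u(z)$ and $\hat\pi z-C_u(z)$ respectively, so $\hat\pi>\pi$ implies $|\hat a[u]|\ge|a[u]|$. This proves (10).

Let $P_i=(-d_i)_+$. Using (9) in (10) and summing by parts gives

$$\sum_{u>t}\sum_i\delta_i[u]\big(P_i[u]-\beta_iP_i[u+1]\big)\le0.$$

By (9), the bracket equals $(K_i[u]\delta_i[u]-Y_i[u])_+-(-Y_i[u])_+$, which is a nonnegative multiple of $\delta_i[u]$. Every bracket must therefore vanish. Since $P_i[T+1]=0$, we get $P_i[u]=0$ for all $u>t$. □

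**Lemma 4.** *The two plans satisfy*

$$\sum_i\frac{Y_i[t]^2}{\kappa_i(R_i[t])}\le\frac{2\rho^{\,w+1}}{(1-\rho)^2}\big(F(\hat a)-F(a)\big).$$

*Proof.* Let $Z[u]=\sum_iY_i[u]^2/K_i[u]$ and $W[u]=\sum_id_i[u]^2/K_i[u]$. The left side of the claim is $Z[t]$.

*Step 1: inside the window.* For $t<u\le n$, condition (8) gives $(\lambda[u]-\hat\lambda[u])\cdot(a[u]-\hat a[u])\ge0$. With (9), this yields

$$\sum_id_i[u]\delta_i[u]\ge\sum_iY_i[u-1]\delta_i[u-1]\ge\sum_id_i[u-1]\delta_i[u-1].$$

Starting from $\delta[t]=0$, we obtain

$$\sum_id_i[u]\delta_i[u]\ge0,\qquad t\le u\le n.\tag{11}$$

Substituting $Y_i=d_i+K_i\delta_i$ into $Z$ and using (11) shows that $W[u]\le Z[u]$ in these slots. For each $x\in[0,1]$, the sequence $r=\hat R_i+x\delta_i$ satisfies $r[u]\ge\beta_ir[u-1]$. So (7) gives $\beta_i^2K_i[u]\le\rho K_i[u-1]$, and hence $Z[u-1]\le\rho W[u]$. Chaining these inequalities gives

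$$Z[t]\le\rho^wW[n].\tag{12}$$

For $w=0$, (12) holds because $\delta[t]=0$.

*Step 2: the end of the window.* For $1\le j\le T-n$, let

$$m_{ij}=\beta_i^j\max\{R_i[n],\hat R_i[n]\},\qquad r_{ij}=\hat R_i[n+j],\qquad I_{ij}=\big(U_i'(m_{ij})-U_i'(r_{ij})\big)_+,$$

and put $E_i=\sum_j\beta_i^jI_{ij}$. Since $R_i[n+j]=\beta_i^jR_i[n]$,

$$Y_i[n]=E_i+\sum_j\beta_i^j\Big(U_i'(\beta_i^jR_i[n])-U_i'(\min\{r_{ij},m_{ij}\})\Big).$$

As $r_{ij}\ge\beta_i^j\hat R_i[n]$, the point $\min\{r_{ij},m_{ij}\}$ lies between $\beta_i^jR_i[n]$ and $\beta_i^j\hat R_i[n]$. The $j$-th term of the sum is therefore zero or opposite in sign to $\delta_i[n]$. By (7), its magnitude is at most $\rho^jK_i[n]\,|\delta_i[n]|$. Together with (9), this gives

$$d_i[n]=E_i-\xi_iK_i[n]\delta_i[n]\qquad\text{for some }\xi_i\in\Big[1,\frac1{1-\rho}\Big].$$

Now (11) reads $\sum_id_i[n](E_i-d_i[n])/(\xi_iK_i[n])\ge0$. By the Cauchy–Schwarz inequality,

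$$(1-\rho)W[n]\le\sum_i\frac{d_i[n]^2}{\xi_iK_i[n]}\le\sum_i\frac{E_i^2}{\xi_iK_i[n]}\le\sum_i\frac{E_i^2}{K_i[n]}.\tag{13}$$

*Step 3: the gain in reward.* If $I_{ij}>0$, then $R_i[n+j]\le m_{ij}<r_{ij}$. Since $\kappa_i$ is nonincreasing,

$$I_{ij}^2=2\int_{m_{ij}}^{r_{ij}}\kappa_i(z)\int_{m_{ij}}^z\kappa_i(y)\,dy\,dz\le2\kappa_i(m_{ij})\,B_i(R_i[n+j],r_{ij}).$$

By (7), $\beta_i^{2j}\kappa_i(m_{ij})\le\rho^jK_i[n]$. Applying Cauchy–Schwarz with weights $\rho^j$ gives

$$\frac{E_i^2}{K_i[n]}\le\frac{2\rho}{1-\rho}\sum_{u>n}B_i(R_i[u],\hat R_i[u]).\tag{14}$$

The plans differ only in slots where $\hat a$ satisfies (8), so $\sum_{i,u}B_i(R_i[u],\hat R_i[u])\le F(\hat a)-F(a)$. Combining this with (12)–(14) proves the lemma. □

*Proof of Theorem 2.* Now let $a$ and $R$ denote the allocation and rates that Tail-RHC actually produces, and let $\lambda^t$ be the marginal values of its plan in slot $t$. For $t+w<T$, let $Y_i^t$ be the quantity $Y_i[t]$ above. For $t+w\ge T$ the plan no longer changes, and we set $Y_i^t=0$. With $\lambda^{T+1}=0$,

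$$\lambda_i^t[t]-\beta_i\lambda_i^{t+1}[t+1]=(1-\beta_i)\big(U_i'(R_i[t])+Y_i^t\big).$$

Condition (8), followed by summation by parts, gives

$$C(a^*)-C(a)\ge\sum_t\lambda^t[t]\cdot(a^*[t]-a[t])=\sum_{i,t}\big(U_i'(R_i[t])+Y_i^t\big)\big(R_i^*[t]-R_i[t]\big).$$

Hence

$$\mathrm{OPT}-F(a)\le\sum_{i,t}\Big(Y_i^t\,(R_i[t]-R_i^*[t])-B_i(R_i^*[t],R_i[t])\Big).$$

If $R_i^*[t]\ge R_i[t]$, the summand is nonpositive by Lemma 3. Otherwise $B_i(R_i^*[t],R_i[t])\ge\frac12\kappa_i(R_i[t])(R_i[t]-R_i^*[t])^2$, so the summand is at most $(Y_i^t)^2/(2\kappa_i(R_i[t]))$.

We apply Lemma 4 for each $t$ with $t+w<T$. The gains telescope to at most $F(a)$, because the last plan is $a$ and the first plan has nonnegative reward. Thus $\mathrm{OPT}-F(a)\le\frac{\rho^{w+1}}{(1-\rho)^2}F(a)$. □

## VII. Limits of Online Rate Allocation

**Theorem 3.** *The following statements hold for all online algorithms with window $w\ge0$, including randomized ones.*

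*(a) There is an absolute constant $c_0>0$ with this property. For every $\beta\in(0,1)$ and $w$, there is a system of two flows, with a common utility, discount factors at most $\beta$, and A1–A3 satisfied, on which the loss is at least $c_0/(1+(1-\beta)(w+1))$. For $\beta\ge1/2$ the utility can be $\log(1+r)$.*

*(b) For $\alpha,\beta\in(0,1)$ there is $c_1=c_1(\alpha,\beta)>0$ with this property. For every $w$, there is a system of two $\alpha$-fair flows with discount factors $\beta$ and $0$ on which the loss is at least $c_1\beta^{2(1-\alpha)(w+1)}$.*

Theorem 1 bounds the loss by $\min\{1,3/L\}\le4/(1+L)$, so part (a) matches it up to a constant factor. The peak capacity in (a) grows with $w$. Since $\log(1+r)$ meets the curvature condition with $q=2$ for every $r_{\max}$, part (a) also shows that a capacity-independent exponential bound cannot extend to $q=2$.

*Proof.* We set $p_c=y_c=0$. By continuity, a sufficiently small $y_c>0$ works as well.

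Choose an integer $H\ge w+1$. We use two capacity sequences, indexed by $s\in\{0,1\}$. They have $c[1]=c$, $c[H+1]=sc'$, and zero capacity elsewhere. An algorithm cannot tell them apart in slot 1.

Let $f_s(x)$ be the best total reward on sequence $s$ when flows 1 and 2 receive $xc$ and $(1-x)c$ in slot 1. Leaving capacity unused cannot help. Let $g(x)$ be the part of this reward earned in slots $1,\dots,H$, and define

$$\Lambda=\min_{0\le x\le1}\sum_{s=0}^1\big(\max f_s-f_s(x)\big).$$

On one of the two sequences the expected shortfall is at least $\Lambda/2$. Since $\max f_0\le\max f_1$, the loss is at least $\Lambda/(2\max f_1)$.

*Part (a) for $\beta<1/2$.* Take $U(r)=\min\{r,1\}$, $H=w+2$, $T=H+1$, $c'=4$ and $\beta_1=\min\{\beta,1/8\}$. Define $c$ by $(1-\beta_1)c\beta_1^H=2$. By continuity, there is $\beta_2\in(0,\beta_1)$ with $(1-\beta_2)c\beta_2^{H-1}=1$.

On sequence 0, the rates in slot $t$ are $2x\beta_1^{t-H-1}$ and $(1-x)\beta_2^{t-H}$. Hence $g(x)\le2H-x$, with equality on $[\beta_1,1/2]$, and

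$$f_0(x)=g(x)+\min\{1,2x\}+(1-x)\beta_2,\qquad f_1(x)=g(x)+2.$$

It follows that $f_0(1/2)-f_0(x)\ge1/2-x-\beta_1$ and $f_1(\beta_1)-f_1(x)\ge x-\beta_1$, so $\Lambda\ge1/4$. As $\max f_1\le2H+2$, the loss is at least $\frac1{16(w+3)}\ge\frac1{32(1+L)}$.

*Part (a) for $\beta\ge1/2$.* Take $U(r)=\log(1+r)$, $\beta_1=\beta$ and $\beta_2=\beta^2$. Let $H=\max\{w+1,\lceil L_0/(1-\beta)\rceil\}$ for a large absolute constant $L_0$. Set $T=2H$, $c=\beta^{-2H}/(1-\beta)$ and $c'=1000c$.

On sequence 0, the rates in slot $1+j$ are $x\beta^{j-2H}$ and $(1-x)(1+\beta)\beta^{2j-2H}$. We use $1-1/r\le rU'(r)\le\min\{1,r\}$ and sum geometric series. For $x\in[0.55,0.6]$ this gives

$$f_0'(x)=\frac{2H}x-\frac H{1-x}+O\Big(\frac1{1-\beta}\Big),\qquad g'(x)=\frac Hx-\frac H{1-x}+O\Big(\frac1{1-\beta}\Big),$$

with absolute constants. For large $L_0$, we thus have $f_0'\ge H/3$ and $g'\le-H/3$ on this interval. By concavity, for every $x\in[0,1]$,

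$$\big(\max f_0-f_0(x)\big)+\big(\max g-g(x)\big)\ge\frac H3\big((0.6-x)_++(x-0.55)_+\big)\ge\frac H{60}.$$

Let $V(z)$ be the best reward in the last $H$ slots when they start from zero rates and $c[H+1]=z$. Any inherited rates can be reproduced with at most $c$ extra capacity, so $V(c')\le f_1(x)-g(x)\le V(1.001c')$. These two bounds differ by at most $2H\log1.001\le H/500$. Hence $\Lambda\ge H/70$.

All rates are at most $2002\beta^{-2H}$, so $\max f_1\le4H(8+4(1-\beta)H)$. Since $(1-\beta)H\le L+L_0+1$, the claim follows.

*Part (b).* Take $U(r)=r^{1-\alpha}/(1-\alpha)$, $\beta_1=\beta$, $\beta_2=0$, $c=c'=1$ and $T=H+1$, where $H=\max\{w+1,H_0\}$. Here $H_0$ and the positive constants $A_1,A_2,A_3$ depend only on $\alpha$ and $\beta$. With $\rho=\beta^{1-\alpha}$,

$$g(x)=(1-\beta)^{1-\alpha}\,\frac{1-\rho^H}{1-\rho}\,U(x)+U(1-x),\qquad f_0(x)=g(x)+(1-\beta)^{1-\alpha}\rho^HU(x).$$

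On sequence 1, the last slot earns $\max_{0\le y\le1}\{(1-\beta)^{1-\alpha}U(\beta^Hx+y)+U(1-y)\}$. For large $H_0$ the maximizer is interior, so homogeneity gives $f_1(x)=g(x)+A_1U(1+\beta^Hx)$. Since $\beta<\rho$ and $U'\ge1$ on $(0,1]$, we obtain $f_0'-f_1'\ge A_2\rho^H$ for large $H_0$.

The coefficient of $U(x)$ in $g$ is bounded above and away from zero. The maximizers $x_0,x_1$ of $f_0,f_1$ therefore lie in a compact subinterval of $(0,1)$ that does not depend on $H$. On this subinterval $|f_0''|\le A_3$, so $|x_0-x_1|\ge A_2\rho^H/A_3$.

Finally, $f_s''\le-\alpha$ on $(0,1)$, which gives $\Lambda\ge\alpha(x_0-x_1)^2/4$. As $\max f_1$ is bounded independently of $H$, the loss is at least a constant times $\rho^{2H}\ge\rho^{2H_0}\rho^{2(w+1)}$. □

## VIII. Conclusion

With exact predictions and a known horizon, a terminal reward removes the utility slope, the price and the peak capacity from the competitive ratio of predictive rate allocation. The resulting loss has the optimal worst-case order in both the window and the discount factor. Under the curvature condition of Theorem 2, the same terminal reward gives RHC an exponentially small loss.

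Three questions remain open: the best constant in Theorem 1, the exact exponent for $\alpha$-fair utilities, and the best rate for a fixed nonsmooth utility with a fixed capacity bound, which Theorem 3 does not address.
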